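\documentclass{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm,algorithmic}
\newcommand{\qedsymbol}{\hfill $\blacksquare$}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ot}{\tilde{\mathcal{O}}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}

\begin{document}

\title{Optimal Electric Vehicle Charging in Strongly Polynomial, Almost Quadratic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Charging $n$ electric vehicles (EVs) with an aggregated power profile that is as flat as possible is a speed scaling problem with job-specific speed limits. Among algorithms whose number of arithmetic operations is independent of the input numbers, the fastest known are essentially cubic. This is so even for a classical special case, preemptive scheduling with release times and deadlines on identical machines.

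In this work, we give a deterministic, strongly polynomial algorithm that computes an exactly optimal offline charging schedule in $n^{2+o(1)}$ operations. On some instances every optimal schedule has $\Omega(n^2)$ speed changes, so the exponent is best possible for algorithms that write out the schedule. The same upper bound holds for deadline scheduling on identical machines and for multiprocessor speed scaling, both with preemption and migration.

The algorithm repeatedly guesses how the optimal solution orders the jobs and time intervals, and refutes wrong guesses by flow computations on small integers. Its main ingredient is a guessing strategy that is refuted only $\Oh(n\log^3 n)$ times and takes almost linear time per guess.
\end{abstract}

\section{Introduction}
A parking lot that charges many electric vehicles (EVs) can relieve the grid by spreading its consumption over time. Each EV comes with an arrival time, a departure time, an energy demand and a maximum charging power. Winschermann, Antoniadis, Gerards, Hoogsteen and Hurink~\cite{source} model this task as speed scaling with job-specific speed limits (DSL). Since predictive controllers solve the offline problem again and again, they look for an exact algorithm that uses its structure. Their algorithm \textsc{Focs} schedules $n$ EVs with $\Oh(n^2)$ maximum flow computations, which gives $\Oh(n^5)$ operations for arbitrary real input.

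Without speed limits, one obtains the model of Yao, Demers and Shenker~\cite{yds}, where $\Oh(n^2)$ operations suffice~\cite{lyy}. With speed limits, an optimal schedule is a lexicographically optimal flow~\cite{fujishige} in a network with $\Oh(n)$ vertices and up to $\Theta(n^2)$ arcs. The parametric method of Gallo, Grigoriadis and Tarjan~\cite{ggt} finds it in $\Oh(n^3)$ operations. For unit speed limits, this is the network that Horn~\cite{horn} introduced in 1974 for deadline scheduling on identical machines. Multiprocessor speed scaling~\cite{aag,angel} leads to the same network and the same bound~\cite{sss}.

As far as we know, no strongly polynomial algorithm with an exponent below three has been given for any of these problems. General maximum flow algorithms take $\Oh(n^3)$~\cite{orlin} or $\Oh(n^3/\log n)$~\cite{chm} operations on Horn's network. Dadush, Orlin, Sidford and V\'egh~\cite{dosv} obtain faster algorithms for networks with few capacitated arcs or small treewidth, but Horn's network has neither property. For integer input with few digits, time $n^{2+o(1)}$ follows from almost linear time flow algorithms~\cite{chen,brand}. Their number of operations, however, grows with the number of digits.

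Our contributions are the following.
\begin{itemize}
\item We solve DSL exactly in $n^{2+o(1)}$ operations, deterministically and for arbitrary real input (Theorem~\ref{thm:main}). Up to the factor $n^{o(1)}$, this is the worst-case size of an optimal schedule (Lemma~\ref{lem:output}).
\item We obtain the same bound for DSL with a base load and a global power limit given by $\Oh(n)$ steps, for Horn's problem, and for multiprocessor speed scaling with migration (Corollary~\ref{cor:models}).
\item We derive these results from a theorem on all networks whose capacities are given as a sum of nonnegative rank-one matrices (Theorem~\ref{thm:flow}).
\item We show how to learn an order of $n$ elements from $\Oh(n\log^3 n)$ adversarial counterexamples, in deterministic time $n^{1+o(1)}$ per counterexample (Lemma~\ref{lem:guess}).
\end{itemize}

Our algorithm is a scaling method. The obstacle for such methods is that the arc capacities, although determined by $\Oh(n)$ numbers, can have $\Theta(n^2)$ different orders of magnitude. We cannot afford to visit them all. On the other hand, the optimal profile is determined by an ordered partition of the vertices, which takes only $\Oh(n\log n)$ bits. We therefore guess the order, jump to the scale at which the guess fails, and extract a wrongly ordered pair there.

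Several ingredients come from earlier work. Contracting arcs of large residual capacity is a standard route to strongly polynomial bounds, in the tradition of Tardos~\cite{tardos}. Calling a weakly polynomial solver at each scale, while charging each arc for only a few scales, follows~\cite{orlin,dosv}. Jumping to the error of a trial solution follows V\'egh~\cite{vegh}. Orders can be learned with $\Oh(n\log n)$ mistakes by approximately counting linear extensions~\cite{grs}, which is too slow for our purpose. Our strategy instead combines the constraint dropping of Atkinson and Vaidya~\cite{av} with the girth argument for greedy spanners~\cite{althofer}.

Section~\ref{sec:problem} defines the problem and states the main result. Section~\ref{sec:offline} develops and analyzes the algorithm. Section~\ref{sec:models} applies it to related models, and Section~\ref{sec:conclusion} concludes.

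\section{Problem statement}\label{sec:problem}
An instance of DSL has jobs $j=1,\dots,n$. Job $j$ has a release time $r_j$, a deadline $d_j$, a workload $p_j$ and a speed limit $\ell_j>0$. These are real numbers with $0<p_j\le\ell_j(d_j-r_j)$.

\begin{defn}
A \emph{feasible schedule} gives each job $j$ a speed function $s_j$ with values in $[0,\ell_j]$ that vanishes outside $[r_j,d_j)$ and has integral $p_j$. Its \emph{profile} is $\sum_j s_j$.
\end{defn}

The goal is to minimize $\int\bar F(\sum_j s_j(t))\,dt$ over the time horizon, where $\bar F$ is convex and increasing. The release times and deadlines cut the horizon into at most $2n-1$ \emph{atomic intervals} $M_i$. We write $J(i)$ for the set of jobs available in $M_i$. By Jensen's inequality, all speeds may be taken constant on each $M_i$.

An \emph{operation} is an addition, subtraction, multiplication, division or comparison of real numbers, or a standard instruction on words of logarithmic length. An algorithm is \emph{strongly polynomial} if its number of operations is polynomial in the number of input values and, for rational input, all intermediate numbers have polynomial encoding length.

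\begin{thm}\label{thm:main}
A deterministic, strongly polynomial algorithm computes in $n^{2+o(1)}$ operations a feasible DSL schedule that is optimal for every convex and increasing $\bar F$.
\end{thm}

The exponent cannot be improved if the speed functions are listed explicitly, as they are by \textsc{Focs}.

\begin{lem}\label{lem:output}
For strictly convex $\bar F$, there are instances in which every optimal schedule has $\Omega(n^2)$ speed changes.
\end{lem}
\textit{Proof of Lemma~\ref{lem:output}:}
Take $q$ jobs with window $[0,2q)$, workload $q$ and speed limit $1$. For $i=1,\dots,q$, add a job with window $[2i-1,2i)$ whose workload and speed limit are both $q$. The constant profile $q$ is attainable, so it is the only optimal profile. It forces each of the first $q$ jobs to alternate between speeds $1$ and $0$ on consecutive unit intervals.
\qedsymbol

\section{Offline scheduling}\label{sec:offline}
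We first formulate DSL as a flow problem (Section~\ref{sec:prelim}) and derive exact and approximate optimality conditions (Section~\ref{sec:opt}). We then present the guessing strategy (Section~\ref{sec:guess}), the algorithm (Section~\ref{sec:alg}) and its analysis (Section~\ref{sec:analysis}).

\subsection{Flow formulation and preliminaries}\label{sec:prelim}

\begin{defn}[Product network]
A \emph{block} on a vertex set $V$ consists of disjoint sets $A,B\subseteq V$ and positive numbers $(a_u)_{u\in A}$ and $(a'_v)_{v\in B}$. It stands for the arcs $(u,v)\in A\times B$ with capacities $a_ua'_v$. A \emph{product network} is a list of blocks, together with a supply $b_v\in\mathbb{R}$ and a weight $w_v\ge0$ for each vertex. Vertices of positive weight are \emph{terminals}.
\end{defn}

We assume that there is at least one arc and at least one terminal. Let $\nu=|V|$, let $m$ be the number of arcs, and let $N=\nu+\sum(|A|+|B|)$ be the length of the description. Then $m\le N^2$. We write $c_e$ for the capacity of arc $e$, and $w(S)=\sum_{v\in S}w_v$, and likewise for other vectors.

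\begin{defn}[Balanced flow]
A \emph{flow} is any vector $f$ with $0\le f\le c$. The \emph{excess} $\ex_f(v)$ is $b_v$ plus the inflow minus the outflow at $v$. A flow is \emph{feasible} if every non-terminal has excess zero. It is \emph{balanced} if it minimizes $\sum_{v:w_v>0}\ex_f(v)^2/w_v$ among feasible flows.
\end{defn}

The notation $\Ot$ hides factors polylogarithmic in $N$. A \emph{small flow problem} is a minimum-cost flow, maximum flow or minimum cut problem whose data are integers bounded by a fixed polynomial in $N$. Where we use infinite capacities, they can be replaced by such integers. A computation has \emph{cost} $\Ot(X)$ if it uses $\Ot(X)$ operations and solves small flow problems of total size $\Ot(X)$.

\begin{thm}\label{thm:flow}
For any product network, one can compute a balanced flow, or find that no feasible flow exists, at cost $\Ot(m+\nu N)$. This gives a deterministic, strongly polynomial algorithm with $(m+\nu N)N^{o(1)}$ operations.
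\end{thm}

The second statement uses the following result of van den Brand et al.~\cite{brand}. Exact maximum flows and minimum-cost flows in networks with $k$ arcs and polynomially bounded integer data can be computed deterministically in time $k^{1+o(1)}$. A near-linear time solver, as announced in~\cite{nearlinear}, would replace $N^{o(1)}$ by a polylogarithmic factor.

An \emph{order} is a partition of $V$ into \emph{classes}, arranged in a sequence. An arc is \emph{internal} if its ends lie in the same class, and \emph{external} otherwise. The product form is used only through the following lemma.

\begin{lem}\label{lem:range}
Given an order and a threshold $\tau\ge0$, the external arcs of capacity above $\tau$ can be partitioned in $\Ot(N)$ operations into sub-blocks $X\times Y$ with $\sum(|X|+|Y|)=\Ot(N)$. In each of them, all of $X$ precedes all of $Y$, or all of $X$ follows all of $Y$.
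\end{lem}
\textit{Proof of Lemma~\ref{lem:range}:}
For each block, represent $v\in B$ by the point whose coordinates are $a'_v$ and the position of its class. Build a two-dimensional range tree on these points~\cite{berg}. Its canonical subsets have total size $\Ot(|B|)$, and the points in any quadrant form a disjoint union of $\Ot(1)$ of them. The relevant neighbors of $u\in A$ form two quadrants, one after $u$ and one before it. For each canonical subset $Y$ and each of the two cases, let $X$ consist of the vertices $u$ whose quadrant uses $Y$.
\qedsymbol

\subsection{Optimality conditions}\label{sec:opt}
An arc $e=(u,v)$ has two \emph{directions}: $(u,v)$ with residual capacity $c_e-f_e$, and $(v,u)$ with residual capacity $f_e$. A direction is \emph{open} if its residual capacity is positive. A vector $y\in\mathbb{R}^V$ is \emph{compatible} with $f$ if $y_u\le y_v$ for every open direction $(u,v)$. Put
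\[
\err(f,y)=\sum_{v\in V}|\ex_f(v)-w_vy_v|.
\]

The KKT conditions say that a flow is balanced if and only if it has a compatible vector with error zero. Fix such a vector $y^*$ for one balanced flow. By strict convexity, all balanced flows have the same excesses. Any other balanced flow thus differs from the first by residual cycles, and $y^*$ is constant on those. Hence $y^*$ is compatible with every balanced flow.

We call $\ex_f(v)/w_v$ the \emph{level} of terminal $v$ under $f$.

\begin{lem}\label{lem:universal}
Let $g$ be balanced and $f$ feasible. The levels under $g$ lie between the smallest and the largest level under $f$. For every convex $F$ on this range, the sum of $w_vF(\text{level of }v)$ over the terminals is no larger under $g$ than under $f$.
\end{lem}
\textit{Proof of Lemma~\ref{lem:universal}:}
For $\theta\in\mathbb{R}$, no open direction of $g$ leaves $S=\{v:y^*_v>\theta\}$. So $\ex_f(S)\ge\ex_g(S)$, and
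\begin{align*}
\sum_v(\ex_f(v)-\theta w_v)^+&\ge\ex_f(S)-\theta w(S)\\
&\ge\sum_v(\ex_g(v)-\theta w_v)^+.
\end{align*}
Both flows have total excess $b(V)$, so the same inequality holds for negative parts. Taking for $\theta$ the extreme levels under $f$ proves the first claim. On finitely many points, a convex function equals an affine function plus a nonnegative combination of functions $(\cdot-\theta)^+$. This proves the second.
\qedsymbol

The next lemma and its proof also apply when arcs have arbitrary lower and upper bounds, possibly infinite. As usual, we decompose a difference of flows into simple paths and cycles without cancellation, so that no vertex is both a start and an end of paths.

\begin{lem}[Proximity]\label{lem:prox}
Let $y$ be compatible with $f$, and let $g$ be balanced. In a decomposition of $g-f$, the paths have total weight at most $\err(f,y)$. In particular, some balanced flow differs from $f$ by at most $\err(f,y)$ on every arc and in every excess.
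\end{lem}
\textit{Proof of Lemma~\ref{lem:prox}:}
A path from $u$ to $v$ is open under $f$, and its reverse is open under $g$. Thus $y_u\le y_v$ and $y^*_v\le y^*_u$. Consequently, a path that starts in $S=\{v:y^*_v<y_v\}$ also ends in $S$.

The paths starting at a vertex $u\notin S$ have total weight $(\ex_f(u)-w_uy^*_u)^+$, which is at most $|\ex_f(u)-w_uy_u|$. Those ending at $v\in S$ have total weight $(w_vy^*_v-\ex_f(v))^+$, which is at most $|\ex_f(v)-w_vy_v|$. Every path is of one of these kinds, which gives the bound. Adding only the paths to $f$ gives a flow with the excesses of $g$, and this flow is balanced.
\qedsymbol

We think of an order $\pi=(C_1,\dots,C_k)$ as listing the vertices by decreasing $y^*$. It defines a flow $f^\pi$ on the external arcs: an arc is saturated if it leads to a later class, and empty otherwise. All open directions of $f^\pi$ therefore lead to earlier classes. The total excess $\ex_\pi(C)$ of a class does not depend on the internal arcs. For a sequence $y_1\ge\dots\ge y_k$, put
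\[
\err_\pi(y)=\sum_i|\ex_\pi(C_i)-w(C_i)y_i|.
\]

\begin{lem}\label{lem:levels}
In $\Ot(N)$ operations one can compute the net inflow of $f^\pi$ at every vertex, and a non-increasing sequence $\hat y$ with $\err_\pi(\hat y)\le2\nu\err_\pi(y)$ for all non-increasing $y$.
\end{lem}
\textit{Proof of Lemma~\ref{lem:levels}:}
Apply Lemma~\ref{lem:range} with $\tau=0$. A saturated sub-block takes $a_u\,a'(Y)$ out of $u\in X$ and brings $a'_v\,a(X)$ into $v\in Y$. This gives the net inflows.

For $0\le i\le k$, let $W_i$ and $E_i$ be the total weight and excess of the first $i$ classes. Compute, as an upper convex hull, the least concave function $H$ on $[0,W_k]$ with $H(W_i)\ge E_i$ for all $i$. If $w(C_i)>0$, let $\hat y_i$ be its slope on $[W_{i-1},W_i]$. Choose the remaining entries so that $\hat y$ is non-increasing. With $D_i=H(W_i)-E_i\ge0$, we have $\err_\pi(\hat y)=\sum_i|D_i-D_{i-1}|$.

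Now let $y$ be non-increasing with error $\epsilon$. The concave function $Q$ with $Q(0)=0$ and slopes $y_i$ satisfies $|Q(W_i)-E_i|\le\epsilon$. So $H\le Q+\epsilon$, and $D_i\le2\epsilon$ for all $i$.
\qedsymbol

\subsection{Guessing an order}\label{sec:guess}
Consider the following game on $V$, starting from singleton classes. In each round, a guesser proposes an order of the current classes. An adversary then stops the game or gives one of two replies.
\begin{itemize}
\item It \emph{merges} classes, making the partition strictly coarser.
\item It names a \emph{counterexample}: a pair $(u,v)$, read as ``$u$ should precede $v$'', although the proposal puts the class of $v$ strictly before that of $u$.
\end{itemize}
The adversary must obey one rule. After each reply, the counterexamples that join distinct classes must form an acyclic digraph on the classes.

\begin{lem}\label{lem:guess}
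The guesser has a deterministic strategy under which the game lasts $\Oh(\nu\log^3\nu)$ rounds, each of cost $\Ot(\nu)$.
\end{lem}
\textit{Proof of Lemma~\ref{lem:guess}:}
Let $h=\lceil\log_2\nu\rceil$ and $L=16h$. Let $\kappa_0$ be the largest power of two below $1/(2\nu^3L^2)$. For a \emph{scale} $\kappa\in\{1,\frac12,\frac14,\dots,\kappa_0\}$, define the convex function
\[
\varphi_\kappa(s)=\sum_{k=1}^{L}(k-s/\kappa)^+ .
\]
It lies between $0$ and $L^2$ for $s\ge0$.

\emph{The strategy.}
For $x\in\mathbb{R}^V$ and a pair $e=(u,v)$, put $s_e(x)=x_v-x_u$. Let $P$ be the set of all $x\in[0,1]^V$ that are constant on classes and satisfy $s_e(x)\ge0$ for all counterexamples so far. Each counterexample has a convex penalty, which is a function of $s_e(x)$. Let $\Phi$ be the sum of the penalties. The guesser keeps a minimizer $x$ of $\Phi$ on $P$. It proposes the classes by increasing $x$, breaking ties by a topological order of the counterexamples.

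A new counterexample $e$ thus has $s_e(x)\le0$ and differs from all earlier ones. In particular, there are fewer than $\nu^2$ of them. The guesser adds its constraint to $P$ and gives it the penalty $\varphi_\kappa(s_e)$. Here $\kappa$ is the smallest scale for which these two changes together raise $\min_P\Phi$ by at least $L^2/8$. The scale $1$ qualifies, since $\varphi_1(s)\ge L(L-1)/2$ for $s\le1$.

After every reply, the guesser recomputes $x$. Then every pair $e$ of scale $\kappa$ with $s_e(x)>15h\kappa$ is \emph{retired}, which means that the summands $k\le15h$ are permanently deleted from its penalty. These summands vanish near $x$. By convexity, $x$ remains a minimizer and the minimum is unchanged. A retired penalty is at most $hL=L^2/16$ for $s\ge0$.

\emph{Counting rounds.}
Suppose that $T$ counterexamples have been named, of which $T'$ are not retired. Merges do not lower the minimum, and $0\in P$. Therefore
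\[
TL^2/8\le\min_P\Phi\le\Phi(0)\le TL^2/16+T'L^2,
\]
so $T\le16T'$. There are fewer than $\nu$ merges and $\Oh(\log\nu)$ scales. It remains to show that each scale has $\Oh(\nu L^2)$ unretired pairs.

A pair $e$ of scale $\kappa_0$ is retired at once. Otherwise $s_e(x)\le15h\kappa_0\le1/(2\nu)$ at the new minimizer. By the adversary's rule, some $x^\circ\in P$ has $s_e(x^\circ)\ge1/\nu$. In direction $x^\circ-x$, the penalty of $e$ has derivative at most $-1/(2\nu\kappa_0)<-\nu^2L^2$. By convexity, each other penalty has derivative at most $L^2$. This contradicts the minimality of $x$.

Now fix a scale $\kappa>\kappa_0$, and take $L^2/8$ empty undirected multigraphs on $V$. Go through the unretired pairs of scale $\kappa$ in order of arrival. Put each into the first graph in which it closes no cycle of length at most $2h$. Each graph receives fewer than $2\nu$ edges. Otherwise it would have a subgraph of minimum degree three, in which a breadth-first search of depth $h$ would meet more than $\nu$ vertices. So it suffices to show that every pair can be placed.

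Suppose that $e$ cannot be placed. Then its ends are joined by $L^2/8$ edge-disjoint paths, each made of fewer than $2h$ earlier unretired pairs of scale $\kappa$. Let $P$, $\Phi$ and $x$ refer to the moment before $e$ arrived. The scale $\kappa/2$ did not qualify, so some $x'\in P$ satisfies
\begin{equation}\label{eq:cheap}
\Phi(x')-\Phi(x)+\varphi_{\kappa/2}(s_e(x'))<L^2/8 .
\end{equation}
Since $\Phi(x')\ge\Phi(x)$ and $\varphi_{\kappa/2}(4h\kappa)>L^2/8$, we get $s_e(x')>4h\kappa$. Recall that $s_e(x)\le0$. Each of the paths therefore contains a pair $a$ with $|s_a(x')-s_a(x)|\ge2\kappa$.

Put $z=s_a(x)/\kappa\in[0,15h]$ and $z'=s_a(x')/\kappa\ge0$. Some integer $k\in[1,L]$ lies strictly between $z$ and $z'$ and has $|z'-k|\ge1$. Because of the summand $k$, the penalty of $a$ at $z'$ exceeds each of its tangents at $z$ by at least $1$.

As $x$ minimizes $\Phi$ on $P$, we can choose tangents of all penalties at $x$ whose sum is at least $\Phi(x)$ throughout $P$. Hence $\Phi(x')\ge\Phi(x)+L^2/8$, contradicting~\eqref{eq:cheap}.

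\emph{Cost.}
A round needs $\Oh(\log\nu)$ minimizations. Multiply the positions and the objective by $1/\kappa_0$. We then minimize a sum of $\Ot(\nu)$ terms $\lambda(\xi-x_v+x_u)^+$, with polynomially bounded integers $\lambda$ and $\xi$, subject to $\Ot(\nu)$ difference constraints. An extra vertex at position zero expresses the box constraints. This is the linear programming dual of a minimum-cost circulation problem. Each term gives an arc of capacity $\lambda$ and cost $-\xi$, and each constraint gives an uncapacitated arc.

Shortest path distances in the optimal residual network yield an optimal $x$. They can be read off a second minimum-cost flow, which sends one unit from the extra vertex to every other vertex without capacity constraints.
\qedsymbol

\subsection{Algorithm formulation}\label{sec:alg}
For now, assume that a feasible flow exists. Put $K=20N^3$. The algorithm maintains a precision $\delta>0$, an order $\rho$ and a flow $f$. On internal arcs, $f$ is stored explicitly. On external arcs it always equals $f^\rho$ and is not stored.

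Each class has a root, and is spanned by an in-tree and an out-tree at that root. The trees consist of directions of internal arcs, and together they form the \emph{skeleton}. An internal arc with a direction in the skeleton is a \emph{skeleton arc}. All other internal arcs are \emph{frozen}. We maintain the following invariant.
\begin{enumerate}
\item[(I1)] Every direction in the skeleton has residual capacity at least $K^2\delta$.
\item[(I2)] Some balanced flow $g$ equals $f$ on frozen arcs, is within $\delta$ of $f$ on skeleton arcs, and is within $2K^2\delta$ of $f$ on external arcs.
\end{enumerate}
The skeleton is then open under $g$, so $y^*$ is constant on every class.

Algorithm~\ref{alg:main} plays the adversary against the guesser of Lemma~\ref{lem:guess}. In each round it first measures the error $\eta$ of the proposal. If $\eta$ is far below $\delta$, it adopts the proposal and skips all scales in between. It then improves the precision by a polynomial factor, which is enough to find a reply.

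\begin{algorithm}[t]
\caption{Balanced flow}\label{alg:main}
\begin{algorithmic}[1]
\STATE Start with singleton classes in any order $\rho$, and with $\delta=\max_e c_e$.
\LOOP
\STATE \textsc{Guess}: obtain a proposal $\pi$. Compute $\hat y$ by Lemma~\ref{lem:levels}, and put $\eta=\err_\pi(\hat y)$.
\IF{$K\eta\le\delta/2$}
\STATE \textsc{Jump}: set $\rho=\pi$. Route flow along the skeleton so that every non-root vertex $v\in C_i$ has excess $w_v\hat y_i$.
\STATE If $\eta=0$, return $f$. Otherwise set $\delta=K\eta$.
\ENDIF
\STATE \textsc{Refine}: compute $f'$ by Lemma~\ref{lem:refine}.
\STATE Set $\delta=\delta/K^6$.
\STATE \textsc{Merge}: update the classes, skeleton, $\rho$ and $f$.
\STATE \textsc{Reply}: if the partition changed, report the merge. Otherwise report a counterexample (Lemma~\ref{lem:reply}).
\ENDLOOP
\end{algorithmic}
\end{algorithm}

In \textsc{Jump}, a surplus is sent to the root along the in-tree, and a deficit is covered from the root along the out-tree.

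In \textsc{Merge}, a direction is \emph{wide} if its residual capacity under $f'$ is at least $K^2\delta$, for the new value of $\delta$. Consider the digraph formed by the old skeleton and the wide directions of external arcs. Its strongly connected components become the new classes, and the new skeleton is chosen inside this digraph. The new order $\rho$ is chosen so that every direction of the digraph between distinct classes leads to an earlier class. Finally, $f$ is set to $f'$ on all internal arcs.

\subsection{Algorithm analysis}\label{sec:analysis}

\subsubsection{Refining a flow}
Put $\gamma=\delta/K^8$. An external arc is \emph{tiny} if its capacity is below $\gamma$, \emph{large} if its capacity is above $K^4\delta$, and \emph{medium} otherwise. Let $m'$ be the number of medium arcs.

\begin{lem}\label{lem:refine}
Suppose that the invariant holds, and that the medium arcs and the excesses of $f$ are given. At cost $\Ot(N+m')$ one can compute a flow $f'$, as a list of changes to $f$, with the following properties.
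\begin{enumerate}
\item[(a)] It equals $f$ on frozen and tiny arcs. It is within $\delta$ of $f$ on skeleton arcs and within $K^3\delta$ of $f$ on large arcs.
\item[(b)] Some balanced flow differs from $f'$ by at most $K\gamma$ on every arc and in every excess.
\end{enumerate}
\end{lem}
\textit{Proof of Lemma~\ref{lem:refine}:}
Define a network $\hat G$ by changing the bounds on the arcs. Fix the frozen arcs at $f$, and restrict the skeleton arcs to be within $\delta$ of $f$. Each large arc has $f$ at one of its two bounds, and we remove the other bound. The flow $g$ of (I2) lies in $\hat G$ and attains no removed bound. So $y^*$ is still compatible with it, and $g$ is balanced in $\hat G$.

\emph{An integer problem.}
We consider vectors $f+\gamma d$, where $d$ is integral and zero on tiny and frozen arcs. On all other arcs, $d$ is subject to the bounds of $\hat G$, rounded outward to integers. Let $z_v$ be the net inflow of $d$ at $v$, and put $x_v=\ex_f(v)+\gamma z_v$.

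Rounding $(g-f)/\gamma$ toward zero shows that some such $d$ has $|x_v|\le m\gamma$ at all non-terminals. We find one and fix its values $z_v$ at the non-terminals. Subject to these values, we minimize $\sum_{v:w_v>0}x_v^2/w_v$.

Let $d$ be any optimal solution. If a terminal $v$ reaches a terminal $v'$ in its residual network, then moving one unit from $v$ to $v'$ is no improvement. This means that
\[
(x_v-\gamma/2)/w_v\le(x_{v'}+\gamma/2)/w_{v'} .
\]
For each vertex $t$, let $y_t$ be the largest value $(x_v-\gamma/2)/w_v$ over the terminals $v$ that reach $t$. If there is none, take the smallest such value over all terminals. Then $y$ does not decrease along residual arcs of $d$, and $|x_v-w_vy_v|\le m\gamma$ at every vertex.

Let $f'$ be $f+\gamma d$, truncated to the bounds of $\hat G$. Obtain $\tilde f$ from $f'$ by saturating each tiny arc $(u,v)$ with $y_u>y_v$ and emptying the other tiny arcs. On the remaining arcs, a direction that is open under $\tilde f$ in $\hat G$ is also residual for $d$. So $y$ is compatible with $\tilde f$ in $\hat G$. On every arc, $\tilde f$ is within $\gamma$ of both $f+\gamma d$ and $f'$. Hence
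\[
\err(\tilde f,y)\le(\nu m+2m)\gamma\le K\gamma/4 .
\]
By Lemma~\ref{lem:prox}, some flow $g'$ of $\hat G$ with the excesses of $g$ is within $K\gamma/4$ of $\tilde f$ on all arcs and in all excesses. It is within $K\gamma$ of $f'$ in the same sense.

By (I2), $|\ex_g(v)-\ex_f(v)|\le2mK^2\delta$ for all $v$. It follows that $\gamma|z_v|\le3mK^2\delta$, and so
\begin{equation}\label{eq:zbound}
\sum_v|z_v|\le K^3\delta/\gamma=K^{11}.
\end{equation}
We will choose $d$ without cycles. It then changes no arc by more than $K^3\delta$. Thus $f'$ and $g'$ also respect the removed bounds, and $g'$ is balanced in the original network. This proves (a) and (b).

\emph{A sparse representation.}
Each large arc gives one uncapacitated direction. By Lemma~\ref{lem:range}, these directions form complete bipartite digraphs with $\Ot(N)$ vertices in total. We replace each digraph by a star with a new center and uncapacitated arcs. A flow through a star is translated back by greedily pairing its inflows and outflows, which uses at most as many arcs as the star has.

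The integer network now has size $\Ot(N+m')$. All quotients that we round are polynomially bounded, so binary search rounds them in $\Oh(\log N)$ operations. Finding the values $z_v$ at the non-terminals is one small flow problem.

\emph{Solving the integer problem.}
We use the decomposition method of~\cite{fujishige,groenevelt}, with thresholds chosen by medians. Give the $k$-th unit of terminal $v$ the price
\[
\bigl(\ex_f(v)+(k-\tfrac12)\gamma\bigr)/w_v ,
\]
which is proportional to the cost of raising $z_v$ from $k-1$ to $k$. Break ties by an infinitesimal perturbation according to the index of $v$. Fix an optimal $d$ for the perturbed prices, with net inflows $z$.

A subproblem is a vertex set $X$ for which $d$ is known on all arcs entering or leaving $X$. Each terminal in $X$ has a known range $l_v\le z_v\le h_v$, initially $[-K^{11},K^{11}]$ by~\eqref{eq:zbound}. Its units $k$ with $l_v<k\le h_v$ are \emph{undecided}. Let $q$ be the number of undecided units in $X$. If $q\le1$, the known sum $z(X)$ determines $z$ on $X$.

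Otherwise, take the median undecided price of each terminal, and then the median of these, weighted by the numbers of undecided units. A threshold $\theta$ just above or just below it has at least $q/4$ undecided units on each side. For a terminal, let $t_v$ be $l_v$ plus the number of its undecided units cheaper than $\theta$. For a non-terminal, let $t_v=z_v$. For $S\subseteq X$, consider
\begin{equation}\label{eq:cut}
\operatorname{res}_d(S,X\setminus S)+t(S)-z(S),
\end{equation}
where the first term is the residual capacity from $S$ to $X\setminus S$. This equals the capacity from $S$ to $X\setminus S$, plus $t(S)$, minus the known net inflow of $S$ from outside $X$. So one minimum cut computation minimizes~\eqref{eq:cut}, without knowledge of $d$.

There is no residual path from a terminal with $z_v>t_v$ to one with $z_v<t_v$. Such a path would exchange a unit dearer than $\theta$ for a cheaper one. Hence some set $S$ has no outgoing residual capacity, contains all terminals of the first kind, and contains none of the second. Every minimizer of~\eqref{eq:cut} must then have these three properties.

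A minimizer $S$ therefore determines $d$ between $S$ and $X\setminus S$. We continue on $S$ with $l=t$, and on $X\setminus S$ with $h=t$. Both parts have at most $3q/4$ undecided units. The recursion has depth $\Oh(\log N)$, and the subproblems at each depth are disjoint. Once $z$ is known, a minimum-cost flow with unit costs gives an optimal $d$ without cycles.
\qedsymbol

\subsubsection{Properties of a round}
We show that the invariant is preserved and that the algorithm always has a legal reply.

\begin{lem}\label{lem:invariant}
The invariant holds before every \textsc{Refine} and after every \textsc{Merge}. If the algorithm returns a flow, that flow is balanced.
\end{lem}
\textit{Proof of Lemma~\ref{lem:invariant}:}
The invariant holds at the start, because there are no internal arcs and $\delta$ bounds all capacities.

We use the following \emph{rerouting argument} twice. Let a flow $\bar f$ be within $\epsilon$ of a balanced flow $g$ on all arcs, and let the skeleton have residual capacities at least $K^3\epsilon$ under $\bar f$. On each frozen arc, replace $g$ by $\bar f$ and send the difference along a simple skeleton path instead. Each skeleton direction receives at most $m\epsilon$, which fits. The result is a balanced flow that equals $\bar f$ on frozen arcs, is within $K\epsilon$ of $\bar f$ on skeleton arcs, and equals $g$ on external arcs.

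\textsc{Jump}.
Let $g$ be as in (I2). Contract each class to one vertex, adding up supplies and weights. Since $y^*$ is constant on classes, $g$ is balanced in the contracted network. There, $\hat y$ is compatible with $f^\pi$, whose residual network is acyclic. By Lemma~\ref{lem:prox}, $g-f^\pi$ consists of paths of total weight at most $\eta$. Regarding $\hat y$ as a vector on $V$, we obtain
\[
|g-f^\pi|\le\eta\ \text{ on external arcs},\quad \sum_vw_v|y^*_v-\hat y_v|\le3\eta .
\]
After setting $\rho=\pi$, we therefore have $\err(f,\hat y)\le2m\delta+3\eta\le K\delta$. So the routing sends at most $K\delta$ along each skeleton direction. The residual capacities stay at least $K^2\delta-K\delta\ge K^3\eta$.

Afterward, $\hat y$ is compatible with $f$ in the original network, and $\err(f,\hat y)=\eta$. If $\eta=0$, then $f$ is balanced. Otherwise (I1) holds for the new precision $K\eta$. Lemma~\ref{lem:prox} and the rerouting argument with $\epsilon=\eta$ give (I2).

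\textsc{Merge}.
Let $\delta$ be the new precision. By Lemma~\ref{lem:refine}(a), the directions of the old skeleton are wide. Hence so are those of the new skeleton, which is (I1).

On an arc that remains external, the direction toward the later class is not wide. Thus $|f'-f^\rho|<K^2\delta$ there. By Lemma~\ref{lem:refine}(b), $f'$ is within $\delta/K$ of a balanced flow. The rerouting argument with $\bar f=f'$ and $\epsilon=\delta/K$ now gives (I2).
\qedsymbol

\begin{lem}\label{lem:reply}
If \textsc{Merge} leaves the partition unchanged, a counterexample to $\pi$ can be found in $\Ot(N)$ operations. With these counterexamples, all replies obey the adversary's rule.
\end{lem}
\textit{Proof of Lemma~\ref{lem:reply}:}
Let $\delta$ and $\rho$ have their values after \textsc{Merge}, and put $\epsilon=\delta/K$. With or without a \textsc{Jump}, the precision before \textsc{Refine} was at most $2K\eta$. Hence
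\begin{equation}\label{eq:eta}
\eta\ge K^5\delta/2 .
\end{equation}
By Lemma~\ref{lem:refine}(b), each terminal $v$ has $y^*_v\in[y_v^-,y_v^+]$, where $y_v^\pm=(\ex_{f'}(v)\pm\epsilon)/w_v$. We look for a pair $(u,v)$, with $v$ strictly before $u$ in $\pi$, of one of two types.
\begin{enumerate}
\item[(A)] An arc of capacity above $3K^3\delta$ joins $u$ and $v$, in either direction, and $u$ precedes $v$ in $\rho$.
\item[(B)] Both vertices are terminals, and $y_u^->y_v^+$.
\end{enumerate}
For type (A), apply Lemma~\ref{lem:range} to $\rho$, and compare the extreme $\pi$-positions on the two sides of each sub-block. For type (B), one scan along $\pi$ suffices.

\emph{Existence.}
Suppose that neither type occurs. Then $f^\pi$ and $f^\rho$ differ by at most $3K^3\delta$ on each external arc. By (I2), $f^\pi$ is within $4K^3\delta$ of a balanced flow there.

Let $y_i$ be the minimum of $y_v^+$ over the terminals in the first $i$ classes of $\pi$. For classes before the first terminal, take a sufficiently large constant. This sequence is non-increasing. For a terminal $u\in C_i$, we have $y_i\in[y_u^-,y_u^+]$, because type (B) does not occur and $y^*$ is constant on $C_i$. Therefore
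\[
\err_\pi(y)\le8mK^3\delta+2\nu\epsilon\le K^4\delta .
\]
Lemma~\ref{lem:levels} gives $\eta\le2\nu K^4\delta$, contradicting~\eqref{eq:eta}.

\emph{Legality.}
We first note that \emph{every} balanced flow is within $K^3\delta$ of $f^\rho$ on external arcs. Indeed, it differs from the flow $g$ of (I2) by a circulation. After contracting the classes, each cycle of this circulation uses a direction toward a later class. Such a direction has residual capacity at most $2K^2\delta$ under $g$. So the cycles have total weight at most $2mK^2\delta$, and $2(m+1)\le K$ gives the claim.

Let $(u,v)$ have type (A). The direction $(v,u)$ of its arc then has residual capacity at least $2K^3\delta$ under every balanced flow. This has two consequences. First, $y^*_u\ge y^*_v$. Second, by Lemma~\ref{lem:refine}(b), the direction is wide in all later rounds, since the precision only decreases. So after this and every later \textsc{Merge}, either $u$ and $v$ share a class or $u$ precedes $v$ in $\rho$.

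A pair of type (B) has $y^*_u>y^*_v$. As $y^*$ is constant on classes, a directed cycle of counterexamples on the classes can contain only pairs of type (A). These all agree with the current order $\rho$, so there is no such cycle.
\qedsymbol

\subsubsection{Time complexity and optimality}
We can now prove the two theorems.

\textit{Proof of Theorem~\ref{thm:flow}:}
Suppose first that a feasible flow exists. By Lemmas~\ref{lem:guess} and~\ref{lem:reply}, Algorithm~\ref{alg:main} stops after $\Oh(\nu\log^3\nu)$ rounds. By Lemma~\ref{lem:invariant}, it returns a balanced flow.

We sort all arcs by capacity once. The medium arcs are found by scanning the range $[\delta/K^8,K^4\delta]$. As $\delta$ drops by a factor of at least $K^6$ per round, each arc is scanned at most three times. So the numbers $m'$ sum to at most $3m$.

We store the net inflow of the internal arcs at each vertex. Lemma~\ref{lem:levels} then gives all excesses in $\Ot(N)$ operations. The steps \textsc{Guess}, \textsc{Jump} and \textsc{Reply} have cost $\Ot(N)$, and \textsc{Refine} has cost $\Ot(N+m')$.

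In \textsc{Merge}, all directions represented by the stars of \textsc{Refine} are wide, by Lemma~\ref{lem:refine}(a). Every other wide direction of an external arc belongs to a medium arc or to an arc changed by \textsc{Refine}. The components, their order and their trees are thus found by graph searches of size $\Ot(N+m')$. Two consecutive tree steps through the center of a star are replaced by the direction they represent.

To find the arcs that become internal, we scan the arcs at all merged classes except the largest in each new class. Over the whole run, each arc is scanned $\Oh(\log\nu)$ times. The total cost, including the output, is therefore $\Ot(m+\nu N)$.

For the encoding length, note that $\hat y$ and $\eta$ depend only on the input and on $\pi$. Every value of $\delta$ is $\max_ec_e$ or some $\eta$, times a power of $K$ with polynomially bounded exponent. Every stored flow value is bounded by a capacity. It is also an integer combination of capacities, supplies, products $w_v\hat y_i$ and units $\gamma$. There are polynomially many of these, each of polynomial encoding length. So the stored values have a common denominator of polynomial length, and the algorithm is strongly polynomial.

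It remains to test feasibility. Add a vertex with supply $-b(V)$. Join it to each terminal in both directions, by arcs of capacity $\sum_v|b_v|+\sum_ec_e$, and set all weights to one. In this network every flow is feasible. Its balanced flows have zero excess everywhere if and only if the original network has a feasible flow.
\qedsymbol

\textit{Proof of Theorem~\ref{thm:main}:}
Take a vertex with supply $p_j$ and weight zero for each job. Take a vertex with supply zero and weight $|M_i|$ for each atomic interval. For $j\in J(i)$, add an arc from $j$ to $M_i$ of capacity $\ell_j|M_i|$. Feasible flows correspond to feasible schedules with constant speeds on atomic intervals, and the levels form the profile. By Lemma~\ref{lem:universal}, a balanced flow is optimal for every $\bar F$.

Build a balanced binary tree whose leaves are the atomic intervals in time order. Each window is a disjoint union of the ranges of $\Oh(\log n)$ nodes. Each node gives a block, consisting of the jobs that use it and the intervals below it, with $a_j=\ell_j$ and $a'_i=|M_i|$. Thus $\nu=\Oh(n)$, $m=\Oh(n^2)$ and $N=\Oh(n\log n)$, and Theorem~\ref{thm:flow} applies.
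\qedsymbol

\section{Related scheduling models}\label{sec:models}
Only the supplies, the weights and a few arcs or their orientation have to change for the following problems. The first includes the global power limits that~\cite{source} suggests for future work.

\begin{cor}\label{cor:models}
Each of the following problems with $n$ jobs has a deterministic, strongly polynomial algorithm with $n^{2+o(1)}$ operations.
\begin{enumerate}
\item[(i)] DSL with a base load and a limit on the total power, both nonnegative step functions with $\Oh(n)$ steps: find an optimal schedule or detect infeasibility.
\item[(ii)] Scheduling with release times and deadlines on $k$ identical machines, with preemption and migration: find a feasible schedule or detect infeasibility.
\item[(iii)] Speed scaling on $k$ identical processors with power function $s^\alpha$, $\alpha>1$, with preemption and migration: find a schedule of minimum energy.
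\end{enumerate}
\end{cor}
\textit{Proof of Corollary~\ref{cor:models}:}
For (i), refine the atomic intervals so that the base load $\beta_i$ and the limit $P_i$ are constant on $M_i$. Give $M_i$ supply $\beta_i|M_i|$ and weight zero. Join it to a new terminal of weight $|M_i|$ by an arc of capacity $P_i|M_i|$, omitted if $P_i=0$. Then apply Theorem~\ref{thm:flow} and Lemma~\ref{lem:universal}.

For (ii), check that $p_j\le d_j-r_j$ for all jobs, and solve DSL with $\ell_j=1$. By Lemma~\ref{lem:universal}, the resulting profile has the smallest possible peak. If the peak exceeds $k$, there is no feasible schedule. Otherwise, each $M_i$ contains at most $k|M_i|$ work in total and at most $|M_i|$ per job. McNaughton's wrap-around rule~\cite{mcnaughton} schedules such amounts on $k$ machines in $\Oh(n)$ operations per interval.

For (iii), a job that runs for total time $\tau_j$ is best run at constant speed. Its energy is then $p_j(\tau_j/p_j)^{1-\alpha}$, which is convex and decreasing in $\tau_j$. We may therefore assume that $M_i$ hands out all of its $\min(k,|J(i)|)\,|M_i|$ usable units of processor time. Make this the supply of $M_i$, with weight zero. Make job $j$ a terminal with supply zero and weight $p_j$, with an arc of capacity $|M_i|$ from each interval in its window. Some feasible flow has all levels positive, namely the one that shares each supply equally. By Lemma~\ref{lem:universal}, a balanced flow gives positive times $\tau_j$ of minimum energy. McNaughton's rule again produces the schedule.
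\qedsymbol

\section{Conclusion}\label{sec:conclusion}
We have shown that an optimal EV charging schedule can be computed in $n^{2+o(1)}$ operations, whatever the input numbers are. This settles the exponent of the strongly polynomial complexity of DSL when the schedule is written out. It also lowers the exponent from three to two for Horn's problem and for multiprocessor speed scaling with migration. The gain comes from measuring progress by wrong guesses of an order, of which there are $\Oh(n\log^3n)$, rather than by arcs, of which there are up to $\Theta(n^2)$.

The result is asymptotic. It relies on almost linear time flow solvers, and we have not implemented it. A simple combinatorial algorithm with the same exponent would be of interest for charging controllers. Moreover, Lemma~\ref{lem:output} does not apply if only the aggregated profile is wanted. Whether the profile can be found in strongly polynomial, subquadratic time remains open.

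\end{document}
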